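# Averaging Before Expanding: A Short Proof of Asymptotic Normality with a Dichotomized Outcome in the External Data

Claude

*Autonomous unpublished manuscript*

**Summary.** External studies often record only whether a continuous outcome exceeds a cutoff. Wang, Ma and Zhao (2025) proposed a regression estimator that uses such data and showed that it is asymptotically normal under an arbitrary working error distribution. We give a short, self-contained proof of their theorem. One conditional expectation gives the mean of the estimating function at every parameter value. Both matrices in the sandwich variance can be read from this formula, and the sign of one coefficient yields the root-$n$ rate directly. No derivative of the score is computed, and no preliminary consistency argument is needed. The proof also covers an external sample much larger than the target sample, and it corrects a misprint in the original variance formula.

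**Key words:** Asymptotic normality; Auxiliary outcome; Data integration; Estimating equation; Model misspecification.

## 1. Introduction

Combining studies can improve precision even when they measure the outcome differently. A typical example is a target study that records body mass index, together with an external study that records only overweight status. If the error distribution is unknown, the external data alone do not identify the regression coefficients, but they still carry information about them.

This problem belongs to the literature on missing outcomes, whose general theory is due to Robins, Rotnitzky and Zhao (1994). Chen and Breslow (2004) and Yu and Nan (2006) derived efficient scores for conditional mean models with a fully observed auxiliary outcome. For a dichotomized outcome, Wang, Ma and Zhao (2025), hereafter WMZ, constructed a locally efficient estimator. Their main result, Theorem 4, gives its limiting distribution under any working error distribution and underlies their guarantee of an efficiency gain.

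The proof in WMZ expands the sample equation twice, in the regression parameter and in the parameter of the model for study membership, and computes the expected derivative each time. It takes for granted that the estimator is consistent and that the sample derivatives converge at random arguments. General theorems can supply part of what is missing. Newey and McFadden (1994, Theorem 6.1) rely on a uniform law of large numbers for the derivative, and van der Vaart (1998, Theorem 5.21) relies on Donsker classes. Both require consistency to be established first.

In this paper, we take the expectation first. The resulting formula, given in Section 3.1, is a sum of two products, each with a factor that vanishes at the truth. The complicated weights therefore never need to be differentiated. Moreover, the weight in the first product is always at least the least squares weight, which forces every solution close to the truth. Section 3.2 states the theorem, and Section 3.3 recovers the efficiency guarantee. Proofs are in the supplementary materials, where Sections S.1–S.3 contain the entire proof of the theorem.

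Several ingredients are classical. Linearizing the mean rather than the sample equation is the strategy of Huber (1967), and our rounding argument is a simplified form of the geometric subdivision in his Lemma 3. The product form of the bias is familiar from doubly robust estimation (see, for example, Han, Wang and Song, 2016). The fixed point argument for existence goes back to Aitchison and Silvey (1958).

Our contribution has three parts. First, one identity replaces both derivative calculations and gives the convergence rate without a separate consistency step. Second, the only probabilistic tools are Markov's inequality, dominated convergence and the central limit theorem. We use no result of WMZ and no general theorem on estimating equations. Third, the argument works under explicit conditions weaker than those normally used to justify the Taylor expansion.

## 2. Problem Set-up

### 2.1 The target and external data

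Let $R=1$ for a target subject and $R=0$ for an external subject. The model is

$$
Y=\beta^{\rm T}X+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad Z=I(Y\le c),
$$

where $c$ is known. The conditional error density $f$ is shared by the two populations, so $R$ and $Y$ are independent given $X$. The covariate densities $f_t$ and $f_e$ may differ. We write $E_t$ and $E_e$ for expectations given $R=1$ and $R=0$.

As in the pooled likelihood of WMZ, we observe $N$ independent copies of $O=(R,RY,Z,X)$. Put

$$
\pi={\rm pr}(R=1)\in(0,1),\qquad n=N\pi,\qquad p=E(R\mid X),\qquad F=E(Z\mid X).
$$

Except in Proposition 1, the distribution of $O$ is fixed as $N\to\infty$. Norms are Euclidean for vectors and operator norms for matrices.

### 2.2 The working model and the estimator

Let $p_a=p(X,a)\in[0,1]$ be a parametric model with $p_\alpha=p$, and let $\widehat\alpha$ estimate $\alpha$. The parameter $\theta=(b,a)$ ranges over a compact rectangle $\Theta=\mathcal B\times\mathcal A\subset\mathbb R^d$, whose interior contains the truth $\theta_0=(\beta,\alpha)$.

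Let $f^*(t,X)$ be any working error density with mean zero and variance $v^*=v^*(X)\in(0,\infty)$. The working versions of $E(Z\mid X)$ and $E(Z\epsilon\mid X)$ are

$$
F_b^*=\int_{-\infty}^{c-b^{\rm T}X}f^*(t,X)\,dt,\qquad
M_b=\int_{-\infty}^{c-b^{\rm T}X}t f^*(t,X)\,dt .
$$

We assume $0<F_b^*<1$, without which the score below is undefined. Set

$$
D_\theta=M_b^2(1-p_a)+F_b^*(F_b^*-1)v^*,\qquad
w_\theta=\frac{F_b^*(F_b^*-1)}{D_\theta},\qquad
u_\theta=\frac{M_b}{D_\theta}.
$$

The locally efficient score of WMZ is

$$
S(\theta)=\{w_\theta R(Y-b^{\rm T}X)+u_\theta(R-p_a)(Z-F_b^*)\}X .
$$

For any function $h$ of $O$, write $\bar h=n^{-1}\sum_{i=1}^N h(O_i)$, noting that the divisor is $n$. The estimator $\widetilde\beta$, denoted $\widetilde\beta^*_{\rm eff}$ in WMZ, solves

$$
\bar S(b,\widehat\alpha)=0. \tag{1}
$$

### 2.3 Goal and regularity conditions

Our goal is the limiting distribution of $\widetilde\beta$. WMZ assume an expansion for $\widehat\alpha$ and leave the other regularity conditions implicit. We use the following.

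* **C1.** The matrix $E_t(XX^{\rm T}/v^*)$ is finite, with smallest eigenvalue $\lambda>0$.
* **C2.** The map $a\mapsto p_a$ is differentiable at $\alpha$, with gradient $p'$. For some $\phi=\phi(R,X)$ with mean zero,
$$\widehat\alpha-\alpha=N^{-1}\sum_{i=1}^N\phi(R_i,X_i)+o_p(n^{-1/2}).$$
* **C3.** There is $L=L(O)$ with $K\equiv\pi^{-1}E(L)<\infty$ such that, for all $\theta,\theta'\in\Theta$,
$$\|S(\theta)-S(\theta')\|\le L\|\theta-\theta'\|,\qquad \|S(\theta_0)\|^2+\|\pi\phi\|^2\le L .$$

Condition C1 is what WMZ assume for weighted least squares, and C2 follows from their assumptions on $p_a$ and $\widehat\alpha$. The second inequality in C3 says only that $S(\theta_0)$ and $\phi$ have finite variances. The first holds whenever $S$ is continuously differentiable with an integrable bound on its derivative, which is the usual condition behind a Taylor expansion. The rectangle $\Theta$ may be arbitrarily small.

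## 3. Main Results

### 3.1 Motivation: the exact mean of the score

Since $R$ and $Y$ are independent given $X$,

$$
E\{R(Y-b^{\rm T}X)\mid X\}=-pX^{\rm T}(b-\beta),\qquad
E\{(R-p_a)(Z-F_b^*)\mid X\}=(p_a-p)(F_b^*-F).
$$

Hence, for every $\theta$,

$$
m(\theta)\equiv E\{S(\theta)\mid X\}
=-p\,w_\theta XX^{\rm T}\,(b-\beta)+u_\theta(F_b^*-F)X\,(p_a-p). \tag{2}
$$

The last factor of each term vanishes at $\theta_0$. To linearize (2), we can therefore evaluate all the other factors at $\theta_0$. This gives the two matrices

$$
A=-E_t(w_{\theta_0}XX^{\rm T}),\qquad
\Gamma=E\{u_{\theta_0}(F_\beta^*-F)Xp'^{\rm T}\}. \tag{3}
$$

Next, $M_b$ is the covariance of $\epsilon$ and $Z$ under the working model. The Cauchy–Schwarz inequality gives $M_b^2<F_b^*(1-F_b^*)v^*$. The inequality is strict because a variable with a density is not an affine function of a binary variable. Thus $F_b^*(F_b^*-1)v^*\le D_\theta<0$, so

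$$
w_\theta\ge 1/v^*\quad\text{for every }\theta. \tag{4}
$$

The following lemma records what (2) and (4) imply for $\mu(\theta)=\pi^{-1}E\{S(\theta)\}$.

**Lemma 1.** *Under C1–C3, the matrices in (3) are finite, $-A\succeq\lambda I$, $\|\pi^{-1}\Gamma\|\le K$, and*

*(a) $(b-\beta)^{\rm T}\mu(\theta)\le-\lambda\|b-\beta\|^2+K\|b-\beta\|\,\|a-\alpha\|$ for all $\theta\in\Theta$;*

*(b) $\mu(\theta)=A(b-\beta)+\pi^{-1}\Gamma(a-\alpha)+o(\|\theta-\theta_0\|)$ as $\theta\to\theta_0$.*

### 3.2 Asymptotic normality of the estimator

The sample equation stays close to its mean on all of $\Theta$. The reason is that a small relative error in $\theta-\theta_0$ is harmless. We may thus round this vector to a few significant digits, and the number of rounded values is only a power of $\log n$.

**Lemma 2.** *Under C3,*

$$
\sup_{\theta\in\Theta}\frac{\|\bar S(\theta)-\bar S(\theta_0)-\mu(\theta)\|}{\|\theta-\theta_0\|+n^{-1/2}}=o_p(1).
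$$

The two lemmas give the main result.

**Theorem 1.** *Assume C1–C3, and let $\psi=S(\theta_0)+\Gamma\phi$ and $B=\pi^{-1}E(\psi\psi^{\rm T})$. With probability tending to one, (1) has a solution in $\mathcal B$. Every estimator $\widetilde\beta$ that is such a solution with probability tending to one satisfies*

$$
n^{1/2}(\widetilde\beta-\beta)=-A^{-1}n^{1/2}\bar\psi+o_p(1)
\ \xrightarrow{d}\ N\{0,\,A^{-1}B(A^{-1})^{\rm T}\}. \tag{5}
$$

In particular, (5) holds for every consistent sequence of solutions, however small $\Theta$ is.

**Remark 1 (Comparison with the original statement).** Our $B$ is formula (15) of WMZ. They define $A$ as $\pi^{-1}E\{\partial S(\theta_0)/\partial b^{\rm T}\}$. Whenever this derivative exists, C3 and dominated convergence identify their matrix with $\partial\mu(\theta_0)/\partial b^{\rm T}$, which is our $A$ by Lemma 1(b).

The second expression for $A$ in their formula (14) omits the factor $1-p$ from $D_{\theta_0}$, and this factor is needed. For example, take $X=1$, $\beta=c=0$, known $p=1/2$, and $f(t)=f^*(t)=e^{-|t|}/2$. Then $v^*=2$, $F_\beta^*=1/2$ and $M_\beta=-1/2$. Hence $A=-2/3$, whereas the printed expression equals $-1$.

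WMZ also consider $N\gg n$. Here $\pi\to0$ and $n\to\infty$, while $f_t,f_e,f,f^*$ and $\Theta$ stay fixed. We write the membership model as

$$
p_a=\frac{\pi\rho_a}{\pi\rho_a+1-\pi},
$$

where $\rho_a=\rho(X,a)\in[0,\infty)$ is a fixed model for the density ratio. It is differentiable at $\alpha$, and $f_t=\rho_\alpha f_e$.

**Proposition 1 (The case $N\gg n$).** *In this regime, assume C1–C3 with $L\le(R+\pi)\Lambda$, where $\Lambda=\Lambda(O)$ is a fixed function with $E_t(\Lambda)+E_e(\Lambda)<\infty$. Then $A$ converges to an invertible matrix. If $B$ also converges, Theorem 1 holds with $A$ and $B$ replaced by their limits.*

For fixed $\pi$, the bound on $L$ is equivalent to $E(L)<\infty$, so it is simply a version of C3 that is uniform in $\pi$.

**Remark 2 (Fixed sample sizes).** Suppose that $\pi$ is fixed and exactly $n$ target subjects are sampled by design. The expansion in (5) remains valid, because its proof uses the sampling scheme only through C2 and (S1) below. Applying the central limit theorem within each sample then replaces $B$ by $B-ee^{\rm T}/(1-\pi)$, where $e=E_t(\psi)$.

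### 3.3 The guaranteed efficiency gain

Let $\widetilde\beta_{\rm ls}$ be the least squares estimator from the target data with weights $1/v^*$. The expansion in (5) supplies the joint limit needed for the control variate argument of WMZ. Wang, Josey, Bekelman and Barnatchez (2026) use the same classical device for other misaligned outcomes.

**Corollary 1.** *Assume the conditions of Theorem 1 and $E_t\|\epsilon X/v^*\|^2<\infty$. Then $n^{1/2}(\widetilde\beta_{\rm ls}-\beta,\ \widetilde\beta-\widetilde\beta_{\rm ls})$ converges in distribution to a centered normal vector $(U,V)$. Suppose that ${\rm var}(V)$ is invertible and $\widehat W\to W=-{\rm cov}(U,V){\rm var}(V)^{-1}$ in probability. Then*

$$
\widehat\beta=\widetilde\beta_{\rm ls}+\widehat W(\widetilde\beta-\widetilde\beta_{\rm ls})
$$

*is asymptotically normal. In the positive semidefinite order, its asymptotic variance is at most that of either $\widetilde\beta_{\rm ls}$ or $\widetilde\beta$.*

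## Supplementary Materials

Since the observations are independent and $n=N\pi$,

$$
E(\bar h)=\pi^{-1}E(h),\qquad E\|\bar h-E\bar h\|^2\le(n\pi)^{-1}E\|h\|^2. \tag{S1}
$$

We pass from moment bounds to bounds in probability by Markov's inequality.

### S.1 Proof of Lemma 1

At $a=\alpha$ the second term of (2) vanishes. By (4) and C1,

$$
(b-\beta)^{\rm T}\mu(b,\alpha)=-E_t[w_{(b,\alpha)}\{X^{\rm T}(b-\beta)\}^2]\le-\lambda\|b-\beta\|^2 .
$$

By C3, $\|\mu(b,a)-\mu(b,\alpha)\|\le K\|a-\alpha\|$. This proves (a).

The integrals $F_b^*$ and $M_b$ are continuous in $b$, so $w_\theta$ and $u_\theta$ are continuous at $\theta_0$. Hence (2) and C2 give, for almost every $X$,

$$
m(\theta)=J(\theta-\theta_0)+o(\|\theta-\theta_0\|),\qquad
J=\big(-p\,w_{\theta_0}XX^{\rm T},\ \ u_{\theta_0}(F_\beta^*-F)Xp'^{\rm T}\big).
$$

Since $m(\theta_0)=0$, C3 gives $\|m(\theta)\|\le E(L\mid X)\|\theta-\theta_0\|$, and therefore $\|J\|\le E(L\mid X)$. Thus $\pi^{-1}E(J)=(A,\pi^{-1}\Gamma)$ exists and has norm at most $K$, and dominated convergence proves (b). Finally, (4) and C1 give $-A\succeq\lambda I$. ∎

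### S.2 Proof of Lemma 2

Put $t=\theta-\theta_0$, $h_t=S(\theta_0+t)-S(\theta_0)$ and $\Delta(t)=\bar h_t-E\bar h_t$. Since $\mu(\theta_0)=0$, the numerator in the lemma is $\|\Delta(t)\|$.

Let $T=L\,I(L>n^{1/2})$, so that $E\bar T=\pi^{-1}E(T)\to0$. Replacing $h_t$ by $h_tI(L\le n^{1/2})$ changes $\Delta(t)$ by at most $(\bar T+E\bar T)\|t\|=o_p(1)\|t\|$, so we make this replacement. Then $\Delta(0)=0$, the function $\Delta$ is Lipschitz with constant $\bar L+K=O_p(1)$, and (S1) gives

$$
E\|\Delta(t)\|^2\le Kn^{-1/2}\|t\|^2 .
$$

Let $\eta=1/\log n$. Round each coordinate of $t$ toward zero to the set $\{0\}\cup\{\pm n^{-1}(1+\eta)^j:j=0,1,\ldots\}$, and call the result $t^\circ$. Since $\Theta$ is a rectangle, $\theta_0+t^\circ\in\Theta$. Also,

$$
\|t^\circ\|\le\|t\|,\qquad \|t-t^\circ\|\le\eta\|t\|+d^{1/2}n^{-1}.
$$

Since $\Theta$ is bounded, each coordinate of $t^\circ$ takes $O(\log^2 n)$ values. Let $Q$ be the maximum of $\|\Delta(t^\circ)\|/\|t^\circ\|$ over the nonzero rounded vectors. Bounding a maximum by a sum gives $E(Q^2)=O(n^{-1/2}\log^{2d}n)\to0$. Therefore, uniformly in $t$,

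$$
\|\Delta(t)\|\le Q\|t\|+(\bar L+K)(\eta\|t\|+d^{1/2}n^{-1})=o_p(1)(\|t\|+n^{-1/2}).\qquad ∎
$$

### S.3 Proof of Theorem 1

By (S1), C2 and C3, both $\bar S(\theta_0)$ and $\widehat\alpha-\alpha=\pi\bar\phi+o_p(n^{-1/2})$ are $O_p(n^{-1/2})$. In particular, $\widehat\alpha\in\mathcal A$ with probability tending to one. Lemma 2 gives, uniformly in $b\in\mathcal B$,

$$
\bar S(b,\widehat\alpha)=\mu(b,\widehat\alpha)+\bar S(\theta_0)+o_p(1)(\|b-\beta\|+n^{-1/2}). \tag{S2}
$$

Multiplying by $(b-\beta)^{\rm T}$ and using Lemma 1(a), we obtain, again uniformly,

$$
(b-\beta)^{\rm T}\bar S(b,\widehat\alpha)\le-\|b-\beta\|\big[\{\lambda-o_p(1)\}\|b-\beta\|-O_p(n^{-1/2})\big]. \tag{S3}
$$

The left side vanishes at a solution of (1), so $\widetilde\beta-\beta=O_p(n^{-1/2})$. Now set $b=\widetilde\beta$ in (S2) and apply Lemma 1(b):

$$
0=A(\widetilde\beta-\beta)+\Gamma\bar\phi+\bar S(\theta_0)+o_p(n^{-1/2}).
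$$

This is the expansion in (5). Since $\psi$ has mean zero and finite variance, the central limit theorem gives $n^{1/2}\bar\psi=(N\pi)^{-1/2}\sum_i\psi(O_i)\xrightarrow{d}N(0,B)$. This proves (5).

For existence, fix a closed ball in $\mathcal B$ with center $\beta$ and radius $\delta>0$. With probability tending to one, the right side of (S3) is negative on its boundary. Suppose that on this event $\bar S(\cdot,\widehat\alpha)$ has no zero in the ball. Then $b\mapsto\beta+\delta\bar S(b,\widehat\alpha)/\|\bar S(b,\widehat\alpha)\|$ maps the ball continuously into its boundary, and so has a fixed point by Brouwer's theorem. At that boundary point the left side of (S3) is positive, a contradiction. ∎

### S.4 Proof of Proposition 1

We check the steps of Sections S.1–S.3 that used a fixed distribution. The constant $\lambda$ does not depend on $\pi$. For $k\ge0$,

$$
\pi^{-1}E\{L\,I(L>k)\}\le2E_t\{\Lambda I(2\Lambda>k)\}+E_e\{\Lambda I(\Lambda>k)\}. \tag{S4}
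$$

Thus $K=O(1)$ and $\pi^{-1}E(T)\to0$, which is all that Section S.2 requires. Moreover, $\|\psi\|^2\le(1+K^2)L$, so (S4) gives

$$
\pi^{-1}E\{\|\psi\|^2I(\|\psi\|^2>\delta n)\}\to0\quad\text{for every }\delta>0.
$$

This is Lindeberg's condition for $n^{1/2}\bar\psi$, whose covariance matrix $B$ converges by assumption. The central limit step therefore remains valid.

It remains to show that the remainder in Lemma 1(b) is $o(\|\theta-\theta_0\|)$ as $(\theta,\pi)\to(\theta_0,0)$ jointly. The pooled covariate density is $(\pi\rho_\alpha+1-\pi)f_e$. Hence $\mu(\theta)=E_e\{q(\theta)\}$, where $q=\pi^{-1}(\pi\rho_\alpha+1-\pi)m$. By (2),

$$
q(\theta)=-\rho_\alpha w_\theta XX^{\rm T}(b-\beta)+u_\theta(F_b^*-F)(1-p_a)X(\rho_a-\rho_\alpha).
$$

Let $\dot q$ be the derivative of $q$ at $\theta_0$, so that $E_e(\dot q)=(A,\pi^{-1}\Gamma)$. By the bounds in Section S.1, both $\|q(\theta)\|/\|\theta-\theta_0\|$ and $\|\dot q\|$ are at most

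$$
2\rho_\alpha E_t(\Lambda\mid X)+E_e(\Lambda\mid X),
$$

which is a fixed function integrable under $f_e$.

The coefficients of $b-\beta$ and $\rho_a-\rho_\alpha$ in $q$ are continuous in $(\theta,\pi)$ at $(\theta_0,0)$, because $D_\theta<0$ even when $p_a=0$. Thus $\|q(\theta)-\dot q\,(\theta-\theta_0)\|/\|\theta-\theta_0\|\to0$ pointwise in the joint limit, and $\dot q$ converges pointwise as $\pi\to0$. Dominated convergence gives the required remainder bound and the convergence of $A$. The limit is invertible because $-A\succeq\lambda I$. ∎

### S.5 Proof of Corollary 1

The explicit least squares formula and the law of large numbers give

$$
n^{1/2}(\widetilde\beta_{\rm ls}-\beta)=\{E_t(XX^{\rm T}/v^*)\}^{-1}n^{-1/2}\sum_{i=1}^N R_i\epsilon_iX_i/v^*(X_i)+o_p(1).
$$

Together with (5), this proves joint normality. By Slutsky's lemma, $n^{1/2}(\widehat\beta-\beta)$ converges in distribution to $G=U+WV$, and the choice of $W$ makes $G$ uncorrelated with $V$. The limits for the other two estimators are $U=G-WV$ and $U+V=G+(I-W)V$. The variance of each is therefore ${\rm var}(G)$ plus a positive semidefinite matrix. ∎

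## References

Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Annals of Mathematical Statistics* **29**, 813–828.

Chen, J. and Breslow, N. E. (2004). Semiparametric efficient estimation for the auxiliary outcome problem with the conditional mean model. *Canadian Journal of Statistics* **32**, 359–372.

Han, P., Wang, L. and Song, P. X.-K. (2016). Doubly robust and locally efficient estimation with missing outcomes. *Statistica Sinica* **26**, 691–719.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* **1**, 221–233.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* **4**, 2111–2245.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* **89**, 846–866.

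van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, L., Ma, Y. and Zhao, J. (2025). Borrowing information from an unidentifiable model: Guaranteed efficiency gain with a dichotomized outcome in the external data. arXiv:2501.06360.

Wang, N., Josey, K., Bekelman, D. and Barnatchez, K. (2026). Adaptive data fusion with misaligned outcomes using control variates. arXiv:2612.17615.

Yu, M. and Nan, B. (2006). A revisit of semiparametric regression models with missing data. *Statistica Sinica* **16**, 1193–1212.
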